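# CONVEX PROGRAMMING — A DUAL ALGORITHM FOR ANY NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huard [1] proposed to solve a concave program by searching for prices at which the maximizer of the Lagrangian itself meets the constraints. Dantzig's algorithm [2] instead mixes maximizers found at many prices, and Huard left the relation between the two open. We study what it costs to give up mixing.

Suppose that the constraint values are bounded by $G$ in some norm, and that the dual function has initial gap $\Delta$ and a $D$-Lipschitz gradient. We turn any online linear learner for that norm into a price algorithm, whose relative error is of the order of the learner's average regret times one logarithm. To meet each of $m$ constraints within $\varepsilon\le G$, it uses
$$O\big((G/\varepsilon)^2\,\ln(2m)\,\ln^2(e+D\Delta/\varepsilon^2)\big)$$
Lagrangian maximizations.

For deterministic methods making $N$ maximizations, with $D\Delta/G^2$ at least a fixed power of $N$, we prove matching lower bounds in the maximum norm (for $m\ge CN^6$) and in every $\ell_p$ norm, $1<p<\infty$ (for $m$ large). Under the same conditions, for equality constraints in sufficiently many blocks, each measured in an arbitrary norm, the error is optimal within a factor $O(\ln N)$.

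## I. Definitions-Properties

Let $S\subset\mathbb R^m$ be a closed convex cone, and let $P=\{\pi:\pi\cdot s\ge0\text{ for all }s\in S\}$ be the set of prices.

**PROBLEM 1:** Maximize $\phi_0(x)$ over $x\in X$, subject to $\phi(x)\in S$.

The set $X$ is convex, and $\phi_0$ and $\pi\cdot\phi$ are concave for all $\pi\in P$. Huard's case is $S=P=\mathbb R^m_+$. Equality constraints correspond to $S=\{0\}$ and $P=\mathbb R^m$.

**PROBLEM 2:** Given $\pi\in P$, maximize $\phi_0(x)+\pi\cdot\phi(x)$ over $x\in X$.

Let $z(\pi)$ be a solution, $\theta(\pi)$ the optimal value, and $F(\pi)=\phi(z(\pi))$. A *call* returns $z(\pi)$, $\phi_0(z(\pi))$ and $F(\pi)$. A method learns about $X,\phi_0,\phi$ only through calls, and only calls are counted.

Constraint values are measured in a norm $\|\cdot\|$, and prices in its dual $\|\cdot\|_*$. We write $|\cdot|_p$ for the $\ell_p$ norm.

**Assumption 1:** For all $\pi\in P$, the solution $z(\pi)$ exists, $\|F(\pi)\|\le G$, and $\theta(\pi)\ge\theta(0)-\Delta$.

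A vector $\nu$ is *normal* at $\pi\in P$ if $(u-\pi)\cdot\nu\le0$ for all $u\in P$. Equivalently, $-\nu\in S$ and $\pi\cdot\nu=0$. We call $(\pi,g)$ a *pair* if $g=F(\pi)+\nu$ with $\nu$ normal at $\pi$. By the definition of $\theta$, every pair satisfies
$$\theta(u)\ge\theta(\pi)+(u-\pi)\cdot g\qquad(u\in P).\tag{1}$$
Hence any two pairs satisfy
$$(\pi-\pi')\cdot(g-g')\ge0.\tag{2}$$
The *residual* $r(\pi)$ is the least $\|g\|$ over the pairs $(\pi,g)$. For the orthant and an $\ell_p$ norm, it is the norm of Huard's vector $g(\pi)$.

**PROBLEM 3:** Find $\pi\in P$ with $r(\pi)\le\varepsilon$.

For a pair $(\pi,g)$, the point $z(\pi)$ solves Problem 1 exactly once the constraint is shifted to $\phi(x)-g\in S$ (Everett [3]). Indeed, $z(\pi)$ is feasible, and every feasible $x$ has $\phi_0(x)\le\theta(\pi)-\pi\cdot g=\phi_0(z(\pi))$.

**Assumption 2:** $\|F(\pi)-F(\pi')\|\le\varepsilon/6$ whenever $\|\pi-\pi'\|_*\le\delta$.

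**Assumption 3:** $\|F(\pi)-F(\pi')\|\le D\|\pi-\pi'\|_*$ on $P$.

Assumption 3 is Huard's bound on the second derivatives of $\theta$. It implies Assumption 2 with $\delta=\varepsilon/(6D)$. The constants in the assumptions are positive and known.

A *learner* with horizon $N$ and rate $\mu$ is a rule that chooses $w^k$, with $\|w^k\|_*\le1$, as a function of $s^1,\dots,s^{k-1}$, so that
$$\sum_{k\le t}w^k\cdot s^k+\Big\|\sum_{k\le t}s^k\Big\|\le\mu N\qquad(t\le N)\tag{3}$$
for all sequences with $\|s^k\|\le1$. The left side is the usual regret. The case $t=N$ implies the others, by padding with zeros. Let $\mu_N$ be the best rate. Then $N\mu_N$ is nondecreasing and at least 1.

We use three known facts. First, let $R_N$ be the maximum of $\mathbb E\|\sum_{k\le N}\sigma_kv_k\|$, where the $\sigma_k$ are independent fair signs and each $v_k$ is a function of $\sigma_1,\dots,\sigma_{k-1}$ with $\|v_k\|\le1$. Then [4]
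$$R_N\le N\mu_N\le2R_N.\tag{4}$$
Here $R_N$ is nondecreasing, $R_{2N}\le2R_N$, and $R_N\ge\sqrt{N/2}$ by Khintchine's inequality. Second, in the maximum norm, exponential weights have rate $\sqrt{2\ln(2m)/N}$ [5]. Third, in $\ell_p$ with $1<p<\infty$, mirror descent has rate $O(N^{-1/q})$ [6], where
$$q=\max\{2,\ p/(p-1)\}.$$
The positive constants $c,C$, and those implied by $O$ and $\asymp$, are absolute. The exception is in statements about a fixed $\ell_p$ norm, where they may depend on $p$.

**THEOREM 1:** *Let the norm and the cone be arbitrary, let $0<\varepsilon\le G$, and let Assumptions 1 and 2 hold. Put $K=\ln(e+12\Delta/(\varepsilon\delta))$. Given a learner with horizon $N$ and rate $\mu\le\varepsilon/(48GK)$, the algorithm of Section II solves Problem 3 with $N+1$ calls.*

Under Assumption 3 we have $K=\ln(e+72D\Delta/\varepsilon^2)$. The number of calls is then $O((GK/\varepsilon)^2\ln 2m)$ in the maximum norm and $O((GK/\varepsilon)^q)$ in $\ell_p$.

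Let $\varepsilon_N$ be the infimum, over deterministic methods making $N$ calls, of the worst residual of the output. The worst case is taken over programs satisfying Assumptions 1 and 3, with any number of primal variables. Put
$$L=\ln(D\Delta/G^2).$$

**THEOREM 2:** *Let $S=\mathbb R^m_+$ or $S=\{0\}$, and let $N\ge2$ and $L\ge C\ln N$.*

*(a) In the maximum norm, if $m\ge CN^6$, then*
$$\varepsilon_N\asymp G\min\Big\{1,\ L\sqrt{\frac{\ln m}{N}}\Big\}.$$

*(b) In $\ell_p$, $1<p<\infty$, if $m$ is large enough in terms of $N$ and $p$, then*
$$\varepsilon_N\asymp G\min\{1,\ LN^{-1/q}\}.$$

The *$d$-fold replica* of a norm is the norm $(d^{-1}\sum_{j\le d}\|g_j\|^2)^{1/2}$ on $d$ blocks of constraints. It arises, for example, when there is one block for each of $d$ scenarios.

**THEOREM 3:** *Take any norm, with best rate $\mu_N$. Let $S=\{0\}$, $N\ge2$ and $L\ge C\ln N$. For all $d$ large enough in terms of $N$ and the norm, the $d$-fold replica satisfies*
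$$c\,G\min\Big\{1,\frac{L\mu_N}{\ln N}\Big\}\le\varepsilon_N\le C\,G\min\{1,L\mu_N\}.$$

Remark 3 shows that the divisor $\ln N$ cannot be replaced by $o(\ln N/\ln\ln N)$.

## II. The Algorithm

The algorithm keeps an average price $\bar\pi$, an average residual vector $\bar g$, and a number $\gamma$ that sets the length of the trial step. Put
$$a=2K/N,\qquad\alpha=8G\mu,\qquad\bar\pi^1=0,\qquad\bar g^1=0,\qquad\gamma_1=\Delta.$$
Perform ①–③ for $k=1,\dots,N$, and then ④.

① Obtain $w^k$ from the learner, and put $y^k=\bar\pi^k+(\gamma_k/\alpha)w^k$. Let $\pi^k$ be a point of $P$ nearest to $y^k$ in $\|\cdot\|_*$. Choose $\nu^k$ normal at $\pi^k$ with
$$\|\nu^k\|\le1,\qquad(y^k-\pi^k)\cdot\nu^k=\|y^k-\pi^k\|_*.$$
If $y^k\in P$, take $\nu^k=0$. Otherwise, obtain $\nu^k$ by separating $P$ from the open ball about $y^k$ that touches it.

② Make a call at $\pi^k$, and put
$$g^k=F(\pi^k)+\|F(\pi^k)-\bar g^k\|\,\nu^k,\qquad\ell_k=w^k\cdot(g^k-\bar g^k).$$
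Give the learner $s^k=(g^k-\bar g^k)/(4G)$.

③ Put
$$\bar\pi^{k+1}=(1-a)\bar\pi^k+a\pi^k,\qquad\bar g^{k+1}=(1-a)\bar g^k+ag^k,$$
$$\gamma_{k+1}=(1-a)(1+a\ell_k/\alpha)\,\gamma_k.$$

④ Write $\bar\pi,\bar g$ for the final averages, and make a call at $\bar\pi$. Output a point $\hat\pi$ minimizing
$$u\cdot(F(\bar\pi)-\bar g)+\tfrac{\varepsilon}{3}\|u-\bar\pi\|_*\quad\text{over}\quad u\in P,\ \|u-\bar\pi\|_*\le\delta.$$

## III. Convergence

**LEMMA 1:** *Let Assumption 1 hold, and run ①–③ with any $K>0$ such that $24K\mu\le1$. For every $k\le N+1$ we have $\gamma_k>0$, $\|\bar g^k\|\le24GK\mu$, and*
$$(\pi-\bar\pi^k)\cdot(g-\bar g^k)\ge-\gamma_k\quad\text{for every pair }(\pi,g).\tag{5}$$
*Moreover, $\gamma_{N+1}\le\Delta e^{-K}$.*

**PROOF:** Since $\mu\ge1/N$, we have $a\le2K\mu<1$. For $k=1$, inequality (5) follows from (1) with $u=0$ and Assumption 1.

Suppose that the assertions hold up to $k$. Then $\|\bar g^k\|\le G$, so $\|g^k-\bar g^k\|\le4G$ and $s^k$ is admissible. The choice of $\nu^k$ gives $(y^k-\pi^k)\cdot(g^k-\bar g^k)\ge0$. Therefore
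$$(\pi^k-\bar\pi^k)\cdot(g^k-\bar g^k)\le\gamma_k\ell_k/\alpha.\tag{6}$$
As $(\pi^k,g^k)$ is a pair, (5) and (6) give $\ell_k\ge-\alpha$. In particular $\gamma_{k+1}>0$.

For any pair $(\pi,g)$ we have the identity
$$\begin{aligned}(\pi-\bar\pi^{k+1})\cdot(g-\bar g^{k+1})={}&(1-a)(\pi-\bar\pi^k)\cdot(g-\bar g^k)+a(\pi-\pi^k)\cdot(g-g^k)\\&-a(1-a)(\pi^k-\bar\pi^k)\cdot(g^k-\bar g^k).\end{aligned}$$
By (5), (2) and (6), the right side is at least $-\gamma_{k+1}$.

Next, $\bar g^{k+1}=4Ga\sum_{i\le k}s^i$, so (3) becomes
$$\sum_{i\le k}\ell_i+\|\bar g^{k+1}\|/a\le\alpha N/2.\tag{7}$$
Since each $\ell_i\ge-\alpha$, we get $\|\bar g^{k+1}\|\le\frac32a\alpha N=24GK\mu$. This completes the induction.

Finally, (7) also gives $\sum_{i\le N}\ell_i\le\alpha N/2$. Hence
$$\ln(\gamma_{N+1}/\Delta)\le-aN+\frac a\alpha\sum_{i\le N}\ell_i\le-\frac{aN}2=-K.\qquad\blacksquare$$

**PROOF OF THEOREM 1:** Lemma 1 gives $\|\bar g\|\le\varepsilon/2$ and $\gamma_{N+1}\le\varepsilon\delta/12$. The optimality condition in ④ is
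$$F(\bar\pi)-\bar g+\nu+j=0.$$
Here $\nu$ is normal at $\hat\pi$, and $j$ is a subgradient at $\hat\pi$ of $\frac\varepsilon3\|u-\bar\pi\|_*$ plus the indicator of the ball. The sum rule applies because this function is continuous at $\bar\pi\in P$.

Put $d=\hat\pi-\bar\pi$. The subgradient inequality at $u=\bar\pi$ gives $d\cdot j\ge\frac\varepsilon3\|d\|_*$. Consider the pair $(\hat\pi,\hat g)$ with
$$\hat g=F(\hat\pi)+\nu=\bar g-j+F(\hat\pi)-F(\bar\pi).$$
By (5) and Assumption 2,
$$-\varepsilon\delta/12\le d\cdot(\hat g-\bar g)\le-\varepsilon\|d\|_*/6.$$
Thus $\|d\|_*\le\delta/2$. The ball constraint is inactive, so $\|j\|\le\varepsilon/3$. It follows that $\|\hat g\|\le\varepsilon/2+\varepsilon/3+\varepsilon/6=\varepsilon$. ∎

For Theorem 3 we need to know that replication does not change the order of the regret. The argument is of a kind familiar from [7, 8].

**LEMMA 2:** *The best rate of any replica is at most an absolute constant times $\mu_N$.*

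**PROOF:** Let $M_t=\sum_{k\le t}\sigma_kv_k$ for $t\le N$, where $v_k$ depends on the earlier signs but may have any norm. Put
$$V_t^2=\sum_{k\le t}\|v_k\|^2,\qquad M^*=\max_t\|M_t\|,\qquad A=3R_N/\sqrt N\ge2.$$

Suppose first that $V_N\le s$ on every path. Replace step $k$ by $n_k=\max\{1,\lceil N\|v_k\|^2/s^2\rceil\}$ steps with new signs. In each of them use the vector $v_k$ divided by the mean absolute value of a sum of $n_k$ signs. That mean is at least $\sqrt{n_k/2}$. Define $\sigma_k$ as the sign of the sum of these new signs, with the first one breaking a tie.

There are at most $2N$ new steps, each of norm at most $s\sqrt{2/N}$. The conditional expectation of their sum, given all the $\sigma_k$, is $M_N$. Hence
$$\mathbb E\|M_N\|\le s\sqrt{2/N}\,R_{2N}\le As.\tag{8}$$

In general, fix $\lambda>0$ and put $c_1=1/(16A)$. Let $T_1$ and $T_2$ be the first times at which $\|M_t\|$ exceeds $\lambda$ and $2\lambda$. Keep only the steps with $T_1<k\le T_2$ and $V_k\le c_1\lambda$; this selection depends only on earlier signs. On the event $\{M^*>2\lambda,\ V_N\le c_1\lambda\}$, the sum of the kept steps has norm at least $(1-c_1)\lambda$. Apply (8) conditionally at time $T_1$, together with Markov's inequality. This gives
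$$\Pr(M^*>2\lambda)\le\Pr(V_N>c_1\lambda)+\tfrac18\Pr(M^*>\lambda).$$
Integrating against $2\lambda\,d\lambda$, we get $\mathbb E(M^*)^2\le8c_1^{-2}\,\mathbb EV_N^2$.

Average this inequality over the blocks of a replica. Its value of $R_N$ is then at most $\sqrt{8N}/c_1=O(R_N)$, and (4) finishes the proof. ∎

**PROOF OF THE UPPER BOUNDS IN THEOREMS 2 AND 3:** Every price has residual at most $G$. Suppose that $\varepsilon=192GL\mu_N$ is at most $G$. Since $\varepsilon\ge192G/N$ and $L\ge C\ln N$, we have $K\le\ln(e+e^LN^2)\le2L$. Also $\mu_{N-1}\le2\mu_N$. Theorem 1 with horizon $N-1$ therefore gives $\varepsilon_N\le\varepsilon$. Now insert the known rates for Theorem 2, and use Lemma 2 for Theorem 3. ∎

## IV. Lower Bounds

We build a dual function that reveals one new direction per call, as in [9], and smooth it locally, as in [10]. Before smoothing, it is a maximum of affine functions. Whenever a mixture of active slopes is small, that mixture plus an unrevealed direction is the slope of a higher affine function. The main difficulty is to choose the constant terms so that this gain does not shrink too fast.

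It is enough to treat $S=\{0\}$. For the orthant, use $\lfloor m/2\rfloor$ equalities $\phi=0$ and write them as $(\phi,-\phi)/2\ge0$, with a zero constraint added if $m$ is odd. In $\ell_p$ and in the maximum norm, this preserves the bounds $G,D,\Delta$. The negative part of the new constraint vector has norm $\|\phi\|/2$, and it bounds the residual from below.

Throughout this section,
$$n=N+2,\qquad\kappa=\min\{L/8,\ n\},\qquad a=\kappa/n,\qquad\beta=e^{-4\kappa}/n.$$
Taking $C$ large, we have $\kappa\ge\ln n\ge1$. Let $\mathbf 1_k$ be the $k$-th unit vector of $\mathbb R^n$. Let $b^{[t]}$ be $b$ with its coordinates after the $t$-th set to zero.

Let $h$ be a convex, nondecreasing, continuously differentiable function on $[0,\infty)$ with $h(0)=0$ and $h(1)\le n$. It will be chosen to suit the norm. Put
$$\psi(w)=\int_0^w\frac{dt}{1+h(t)},\qquad B=\psi(n)+2,\qquad\mathcal A=\Big\{b\in[0,1]^n:\sum_kh(b_k/a)\le2n\Big\}.$$

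**LEMMA 3:** *There is a continuous concave function $H:\mathbb R^n_+\to[0,B]$, with $H(0)=0$, such that*
$$H(b^{[t]}+B\mathbf 1_{t+1})\ge H(b)\qquad(b\ge0,\ 0\le t<n),\tag{9}$$
$$H(b+B\mathbf 1_k)\ge H(b)+\beta\qquad(b\in\mathcal A,\ b_k=0).\tag{10}$$

**PROOF:** Define $\rho$ on $[0,\infty)$ by $\rho(\psi(w)+aw)=\psi(w)$. Its derivative at that point is $1/(1+a+ah(w))$. So $\rho$ is increasing and concave, and $0\le\rho(s)\le s$. Put
$$\zeta_{n+1}=0,\qquad\zeta_j=\rho(\min\{B,\ \zeta_{j+1}+b_j\}),\qquad H(b)=\zeta_1.$$
By composition, $H$ is continuous, concave and nondecreasing. An entry $B$ in position $t+1$ gives $\zeta_{t+1}$ its largest possible value $\rho(B)$. This proves (9).

Now let $b\in[0,1]^n$ satisfy $\sum_jh(b_j/a)\le3n$. Define $w_{n+1}=0$ and
$$\psi(w_j)+aw_j=\psi(w_{j+1})+b_j.$$
Backward induction gives $w_j\le1/a\le n$, so both sides are less than $B$. The cap at $B$ is therefore never reached, and $\zeta_j=\psi(w_j)$.

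Let $\Lambda(w)=\int_0^wh'\,d\psi\ge0$. Since $h'$ is nondecreasing,
$$h(b_j/a)-h(w_j)\ge h'(w_j)\,\frac{\psi(w_j)-\psi(w_{j+1})}a\ge\frac{\Lambda(w_j)-\Lambda(w_{j+1})}a.$$
Summing over $j$ gives $\sum_jh(w_j)\le3n$. By the chain rule,
$$\frac{\partial H}{\partial b_k}=\prod_{j\le k}\frac1{1+a+ah(w_j)}\ge e^{-4an}=e^{-4\kappa}.$$
If $b\in\mathcal A$ and $b_k=0$, this bound applies at every $b+s\mathbf 1_k$ with $0\le s\le a$, because $h(1)\le n$. Since $1/n\le a\le B$ and $H$ is nondecreasing, (10) follows. ∎

Consider a rule that, for $k=1,\dots,n$, is shown a price $\pi^k$ and then chooses a vector $e_k$ with
$$\|e_k\|\le1,\qquad\pi^i\cdot e_k=0\quad(i\le k).\tag{11}$$
Write $Eb=\sum_kb_ke_k$. For $0<\eta\le1$, we call the rule a *strategy of level $\eta$* if, whatever the prices, every $b\ge0$ satisfies
$$\|Eb^{[t]}\|\le2\|Eb\|\ \text{ for all }t,\qquad\text{and}\qquad\|Eb\|\le\eta\ \Longrightarrow\ b\in\mathcal A.\tag{12}$$

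**LEMMA 4:** *If there is a strategy of level $\eta$, and $2Bn^4e^{4\kappa}\le e^L$, then $\varepsilon_N\ge G\eta/(4B)$.*

**PROOF:** *The function.* First fix vectors $e_k$ produced by the strategy. Put
$$\mathcal B=\{b\ge0:\|Eb^{[t]}\|\le\eta\text{ for all }t\le n\}.$$
This is a compact subset of $\mathcal A$, closed under truncation. Put
$$\tau=\beta/(2n),\qquad\Gamma=B\sqrt n,\qquad\lambda=\tau/(4\Gamma^2).$$
For $1\le k\le n$, a *piece of index $k$* is a function on $\mathbb R^n$ of the form
$$y\mapsto y\cdot v+H(v)-k\tau,\qquad v=b+B\mathbf 1_k,\quad b=b^{[k-1]}\in\mathcal B.$$
The zero function is the piece of index 0. Let $f$ be the maximum of all pieces. The slopes lie in $[0,B]^n$, so slopes and their differences have Euclidean norm at most $\Gamma$. The family of pieces is compact, so $\partial f(y)$ is the convex hull of the active slopes.

Suppose that $0\le t\le n-2$ and $|y-y^{[t]}|_2\le2\lambda\Gamma$. We claim that

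(i) every piece active at $y$ has index at most $t+1$;

(ii) no subgradient of $f$ at $y$ lies in $\mathcal B$.

For (i), take a piece of index $k>t+1$ with slope $b+B\mathbf 1_k$, and pass to the piece with slope $b^{[t]}+B\mathbf 1_{t+1}$. The slopes agree in the first $t$ coordinates, so the linear term falls by at most $2\lambda\Gamma^2=\tau/2$. The term $H$ does not fall, by (9). The index term rises by at least $\tau$. So the first piece is not active.

For (ii), let $v\in\partial f(y)$. Averaging the active pieces and using concavity gives $f(y)\le y\cdot v+H(v)$. By (i), $v=v^{[t+1]}$. If $v\in\mathcal B$, then $v+B\mathbf 1_{t+2}$ is the slope of a piece, and (10) gives
$$f(y)\ge y\cdot v+H(v)+\beta-n\tau-2B\lambda\Gamma>y\cdot v+H(v).$$
This is a contradiction.

*The program.* Let $f^*$ be the conjugate of $f$. Its domain $X$ is the convex hull of the slopes. Define
$$\phi(x)=\frac G{2B}Ex,\qquad\phi_0(x)=-\frac\Delta B\Big(f^*(x)+\frac\lambda2|x|_2^2\Big).$$
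Let $f_\lambda(y)=\min_u\{f(u)+|u-y|_2^2/(2\lambda)\}$ be the Moreau envelope. With $y=\frac G{2\Delta}E^{\mathsf T}\pi$, we have
$$\theta(\pi)=\frac\Delta Bf_\lambda(y),\qquad z(\pi)=\nabla f_\lambda(y)\in\partial f(y-\lambda z(\pi)).\tag{13}$$

On $X$ we have $\|Ex\|\le\eta+B\le2B$. Also $f_\lambda\ge0$ and $f_\lambda(0)\le B$. So Assumption 1 holds. The maps $E$ and $E^{\mathsf T}$ have norm at most $\sqrt n$ when $\mathbb R^n$ is Euclidean, and $\nabla f_\lambda$ is $1/\lambda$-Lipschitz. So $F$ has Lipschitz constant at most
$$\frac{G^2n}{4B\Delta\lambda}=2Bn^4e^{4\kappa}\frac{G^2}\Delta\le D.$$

*The answers.* Now run a deterministic method. At its $i$-th call, let the strategy choose $e_i$. Answer as in (13), but with $f$ replaced by the maximum $f^{(i)}$ of the pieces of index at most $i$. This answer depends only on $e_1,\dots,e_i$. Treat the output as $\pi^{N+1}$, take $\pi^{N+2}=0$, and let the strategy finish.

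By (11), the vector $y$ corresponding to $\pi^i$ satisfies $y=y^{[i-1]}$. By (i), $f=f^{(i)}$ on the ball of radius $2\lambda\Gamma$ about $y$. Both functions are $\Gamma$-Lipschitz, so the minimizers defining their envelopes lie within $\lambda\Gamma$ of $y$. The envelopes therefore have the same value and gradient at $y$. Hence all answers are those of the final program.

At the output, (13) and (ii), with $t=N$, give $z\notin\mathcal B$. As $z\ge0$, (12) gives $\|Ez\|>\eta/2$. So the residual exceeds $G\eta/(4B)$. ∎

In each application below, $B=O(1)$. Since $4\kappa\le L/2$ and $L\ge C\ln N$, the numerical condition of Lemma 4 then holds. It remains to find strategies.

We use the fact that a vertex of the section of a cube $[-1,1]^d$ by $k$ homogeneous linear equations has at most $k$ coordinates different from $\pm1$.

**LEMMA 5:** *Let $\omega$ be a random label with finitely many values, independent of the fair signs $\sigma_1,\dots,\sigma_n$. Let $v_k=v_k(\omega,\sigma_1,\dots,\sigma_{k-1})$ have norm at most 1. Let $1<p<\infty$, and suppose that*
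$$[b]=\Big(\mathbb E\Big\|\sum_kb_k\sigma_kv_k\Big\|^p\Big)^{1/p}$$
*is a norm on $\mathbb R^n$. Give $d$ blocks the norm $(d^{-1}\sum_j\|g_j\|^p)^{1/p}$. For all large $d$, there is a rule satisfying (11), the first condition of (12), and $\|Eb\|\ge\frac34[b]$.*

**PROOF:** In this proof, implied constants may depend on everything except $d$, $b$ and the prices. Assign labels to the blocks in their correct proportions, up to $O(1)$ blocks. Initially all blocks are *live*.

At step $k$, divide the live blocks into classes according to their label and earlier signs. In a live block $j$, let $e_k$ be $u_jv_k$, with $v_k$ evaluated at that block's history. In the other blocks let it be zero. Choose $u$ to be a vertex of the section of the cube by two sets of equations: those in (11), and $\sum_ju_j=0$ on each class.

All but $O(1)$ of the $u_j$ are $\pm1$. They become the $k$-th signs of their blocks, and the remaining blocks cease to be live. Each class thus splits into equal halves, up to $O(1)$ blocks.

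At the end, each history has its correct frequency up to $O(1/d)$, and only $O(1)$ blocks are not live. Therefore
$$\|Eb\|^p=[b]^p+O(|b|_1^p/d).$$
For large $d$ this gives $\frac34[b]\le\|Eb\|\le\frac32[b]$. Conditional expectation gives $[b^{[t]}]\le[b]$, and the first condition of (12) follows. ∎

**PROOF OF THE LOWER BOUNDS IN THEOREM 2:** Put $\bar p=\min\{p,2\}$, so that $1/\bar p+1/q=1$. For the maximum norm put $\bar p=q=2$. Take
$$h(w)=\int_0^w\min\{\bar p\,t^{\bar p-1},\ \kappa\}\,dt.$$
Then $h(w)\le w^{\bar p}$, and $h$ is $\kappa$-Lipschitz. Since $h'$ is concave, $h(w)\ge\frac12wh'(w)\ge\frac12\min\{w^{\bar p},\kappa w\}$. Hence
$$\psi(n)\le1+\frac2{\bar p-1}+\frac{2\ln n}\kappa=O(1).$$
For $b=b'+b''\ge0$ we have $h(b_k/a)\le n|b'_k|+|b''_k/a|^{\bar p}$. Consequently
$$|b'|_1+|b''|_{\bar p}\le1\quad\text{and}\quad|b''|_{\bar p}\le\kappa n^{-1/q}\quad\Longrightarrow\quad b\in\mathcal A.\tag{14}$$

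*Part (a).* Put $J(b,T)=\min\{|b'|_1+T|b''|_2:b=b'+b''\}$. Montgomery-Smith [11] proved that there is an absolute constant $c_0\ge1$ such that, for $b\ne0$, $T>0$, and $\xi$ uniform on $\{\pm1\}^n$,
$$\Pr\big(\xi\cdot b>J(b,T)/c_0\big)\ge e^{-c_0T^2}/c_0.$$
Define $T$ by $e^{c_0T^2}=m^{1/6}$. For $C$ large, $T\ge1$.

By Sauer's lemma, half-spaces cut out at most $2^{(n+1)^2}$ subsets of $\{\pm1\}^n$. A union bound shows that some $m_1=\lceil c_0(n+1)^2m^{1/6}\rceil$ sign vectors $\xi^i$ meet all such subsets of probability at least $m^{-1/6}/c_0$. Thus
$$\max_i\xi^i\cdot b\ge J(b,T)/c_0\qquad\text{for all }b\in\mathbb R^n.\tag{15}$$

Use coordinates $(i,j,t)$ with $i\le m_1$, $j\le n^2$ and $t\le n$. Since $m\ge CN^6$, there are at most $m/2$ of them. Unused coordinates are set to zero. Let
$$e_k(i,j,t)=\begin{cases}\xi^i_k\,u_k(j)&\text{if }k\le t,\\0&\text{if }k>t,\end{cases}$$
where $u_k$ is a vertex of the section of $[-1,1]^{n^2}$ by the $k$ equations in (11).

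The index $t$ records all partial sums, so $\|Eb^{[t]}\|\le\|Eb\|$. Since $n(n+1)/2<n^2$, there is a $j$ with $u_k(j)=\pm1$ for every $k$. The function $J$ is unchanged by changes of sign of the coordinates. Hence (15) gives $\|Eb\|\ge J(b,T)/c_0$.

By (14), this is a strategy of level $c_0^{-1}\min\{1,T\kappa/\sqrt n\}$. Whether $\kappa=L/8$ or $\kappa=n$, the level is at least $c\min\{1,L\sqrt{(\ln m)/N}\}$. Apply Lemma 4.

*Part (b).* If $p\le2$, use Lemma 5 with $v_k=\mathbf 1_k$ in $\ell_p^n$. If $p>2$, use it with $v_k=1$ in $\mathbb R$. In both cases $[b]\ge|b|_{\bar p}$, and the block norm is a multiple of an $\ell_p$ norm. After rescaling coordinates and padding with zeros, (14) gives a strategy of level $\frac34\min\{1,\kappa n^{-1/q}\}$ for every large $m$. This level is at least $c\min\{1,LN^{-1/q}\}$. Apply Lemma 4. ∎

**PROOF OF THE LOWER BOUND IN THEOREM 3:** Take $h(w)=w\ln n$. Then $\psi(n)\le2$, and $\mathcal A$ contains every $b\in[0,1]^n$ with $|b|_1\le\kappa/\ln n$.

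Take signs $\chi_k$ and vectors $v_k$ attaining $R_n$. Choose $\xi=\xi(\chi)$ with $\|\xi\|_*\le1$ and $\xi\cdot\sum\chi_kv_k=\|\sum\chi_kv_k\|$. The numbers $c_k=\mathbb E[\chi_k\,\xi\cdot v_k]$ add up to $R_n$. We now spread this total evenly over the steps. Put $s=R_n/(2n)$.

If $c_k<s$, drop step $k$ and make $\chi_k$ part of the label. If $c_k\ge s$, replace step $k$ by $n_k=\lceil c_k/s\rceil$ steps with the same vector $v_k$ and new signs $\sigma_{k,1},\dots,\sigma_{k,n_k}$. Define $\chi_k=\sigma_{k,I_k}$, where $I_k$ is an independent uniform index included in the label.

The $\chi_k$ are still independent and fair, and $\mathbb E[\sigma_{k,i}\mid\chi]=\chi_k/n_k$. Each new step therefore has
$$\mathbb E[\sigma_{k,i}\,\xi\cdot v_k]=c_k/n_k\ge s/2.$$
There are at least $(R_n-ns)/s=n$ new steps. Keep the first $n$ and renumber them. Pairing with $\xi$ shows that
$$\mathbb E\Big\|\sum_kb_k\sigma_kv_k\Big\|\ge\frac{R_n}{4n}|b|_1\qquad(b\ge0).$$

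Add a fair coin to the label. On one outcome use these vectors, and on the other use a single fixed unit vector at every step. With $p=2$, the expression $[b]$ is then a norm, and for $b\ge0$
$$[b]\ge\max\Big\{\frac{|b|_2}2,\ \frac{R_n}{8n}|b|_1\Big\}.$$
Lemma 5 gives a strategy of level $\frac1{11}\min\{1,\kappa R_n/(n\ln n)\}$.

By (4), $R_n/n\ge\mu_N/4$. If $\kappa=n$, the level is bounded below because $R_n\ge\sqrt{n/2}$. In either case it is at least $c\min\{1,L\mu_N/\ln N\}$. Apply Lemma 4. ∎

## V. REMARKS

**1) Relation to Dantzig's Algorithm.** Suppose that $24\mu\le1$, and run ①–③ with $K=1$. This needs no continuity of $F$. The vector $\bar g^{N+1}$ is a nonnegative combination of the $g^k$, of total weight at least $1-e^{-2}$. Normalize the weights and apply them to the points $z(\pi^k)$. By concavity and Lemma 1, the resulting mixture $\bar x$ satisfies
$$\operatorname{dist}(\phi(\bar x),S)\le28G\mu.$$
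The proofs of Section IV bound $\operatorname{dist}(F(\pi),S)$ itself from below. So, in the settings of Theorem 2 with $L\mu_N\le1$, the best infeasibility that can be guaranteed for a single maximizer has order $GL\mu_N$, while mixing achieves $O(G\mu_N)$. This compares the two kinds of output. It makes no claim about the particular step rules of [1] and [2].

**2) On the Assumptions.** The proof of Theorem 1 does not require an optimal multiplier. Apart from the start of the induction, it uses the program only through (2) and the bounds on $F$.

It therefore applies to any monotone map $F$, bounded by $G$ and satisfying Assumption 2, on a compact convex set $P$ of diameter $R$. Start at any point of $P$ and take $\Delta=GR$, which gives (5) for $k=1$. The output satisfies
$$(\hat\pi-u)\cdot F(\hat\pi)\le\varepsilon R\qquad(u\in P).$$
On the simplex, with $F$ being $D$-Lipschitz from $\ell_1$ to $\ell_\infty$, this approximate solution of the variational inequality costs $O((G/\varepsilon)^2\ln(2m)\ln^2(e+DG/\varepsilon^2))$ evaluations.

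The lower bounds are proved for deterministic methods only. Their programs have compact $X$, linear constraints, and a strictly concave objective that need not be differentiable.

**3) On the Divisor in Theorem 3.** Say that $(\bar\pi,\bar g)$ has *error* $\gamma$ if
$$\theta(u)\ge\theta(\bar\pi)+(u-\bar\pi)\cdot\bar g-\gamma\qquad(u\in P).$$
With (1), this implies (5). The point $(0,0)$ has error $\Delta$. Given $Q>1$ and $\|\bar g\|\le G$, the following stage reduces the error to $\gamma'=\gamma/Q$.

Use a learner with horizon $n$ and rate $\mu$. Perform ① and ② with $\bar\pi,\bar g$ fixed and $\gamma_k=\gamma'$. Put
$$d_k=\theta(\pi^k)-\theta(\bar\pi)-(\pi^k-\bar\pi)\cdot\bar g.$$
If $d_k<-\gamma'/2$, replace $\bar\pi$ by $\pi^k$ and restart the learner. Each restart lowers the error by $\gamma'/2$, so there are at most $2Q$ of them.

After $n$ steps without a restart, replace $\bar g$ by the mean of the $g^k$. In those steps, (1) and (6) give $\ell_k\ge-\alpha/2$. They also show that $(\bar\pi,g^k)$ has error $\gamma'\ell_k/\alpha-d_k$. By (3), the mean has error $\gamma'$ and lies within $\alpha$ of $\bar g$. Thus, if $8s\mu\le1$, then $s$ stages use at most $s(2Q+1)n$ calls and give error $\Delta Q^{-s}$ with $\|\bar g\|\le8sG\mu$.

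Now take $\ell_p^N$ with $q=\ln N/\ln\ln N$, $N$ large, and $L=C\ln N$. For $n\le N$ we have $R_n=n^{1-1/q}$. The lower bound comes from unit vectors, and the upper bound from the scalar inequality $|x+v|^p+|x-v|^p\le2|x|^p+2|v|^p$. Hence $L\mu_N\ge1$.

On any replica, use
$$Q=e^q,\qquad s=\lceil2L/q\rceil,\qquad n=\lceil Ne^{-2q}\rceil.$$
By Lemma 2 we can take $\mu=O(1/\ln N)$, with an absolute constant. Fewer than $N$ calls give error at most $\Delta e^{-2L}$, and step ④ then gives $\varepsilon_N=O(G\ln\ln N/\ln N)$. So the divisor $\ln N$ cannot be replaced by $o(\ln N/\ln\ln N)$.

**4) Earlier Work.** In the Euclidean norm, Allen-Zhu [12] introduced recursive regularization to make gradients small, and Davis and Drusvyatskiy [13] adapted it to nonsmooth functions. Foster et al. [14] obtained a sample complexity with a cubed logarithm of the smoothness constant, and a lower bound for stochastic gradients with a single logarithm. For approximate stationarity of convex Lipschitz functions at scale $\delta$, Kornowski and Shamir [15] proved separate lower bounds of orders $\varepsilon^{-2}$ and $\sqrt{\ln(1/\delta)}$.

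Outside the Euclidean norm, the small-gradient bounds of Diakonikolas and Guzmán [16] are polynomial in $D$. We know of no earlier bound for general norms with logarithmic dependence on $D$ and no power of the dimension. For methods that output mixtures, Klein and Young [17] proved a lower bound of order $\varepsilon^{-2}\ln m$. Links between online learning and the minimization of function values appear in [6] and [18].

Several parts of our algorithm have precedents. The identity in Lemma 1 is the transportation formula for enlargements of monotone operators [19]. Exponential averaging of residuals is used in the volume algorithm [20]. The product of a learned direction and a multiplicatively updated length, and the correction by a normal vector, follow the reductions of Cutkosky and Orabona [21]. Here these devices are combined so that the single regret inequality (7) controls both the growth of $\bar g$ and the decay of $\gamma$.
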